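\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\TV}{TV}

\title{Three Windows Suffice: The Cost of Measurement Noise\\ in Learning Nonlinear SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak-form estimators are valued for their tolerance of measurement noise. We determine how much data a given noise level demands, for stochastic differential equations (SDEs) whose drift is a polynomial of degree $m$ confined by a potential at infinity. At noise variance $R$, the weak-form instrumental-variable estimator of Ruzayqat, Bortz and Duki\'c has asymptotic variance of order at least $R^{2m}$, and it needs every coordinate to be observed. We prove that for almost every such system, in every dimension and at every odd degree $m\ge3$, a record of length of order $R^3$ is necessary and sufficient. This remains true when a single coordinate is observed. The whole SDE, hidden equations included, is then recovered up to an affine change of the hidden variables. The system need not be reversible. The estimator uses only products of at most three linear weak-form integrals on disjoint windows, and it does not need to know $R$. It rests on an identification theorem: the correlations of order at most three of one coordinate determine a generic system. The exceptional set cannot be removed. Among fully observed gradient systems in dimension two or more, the worst-case record length is of order $R^{m+1}$.
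\end{abstract}

\section{Introduction}

Equation learning seeks the law of motion of a system from measurements of its state \cite{Brunton}. Its weak-form variants \cite{WSINDy,WENDy} owe much of their success to their behavior under heavy measurement noise. Ruzayqat, Bortz and Duki\'c \cite{RBD} recently brought the weak form in time to SDEs. Their estimator, WAIVES, instruments the regression on one time window with integrals over an earlier, disjoint window. Two questions are left open by that work. In its stress tests several nonlinear systems can no longer be recovered, and it is unclear how much of such a failure belongs to the estimator and how much to the data. The method also requires the full state, and its authors list hidden coordinates as a future goal.

The statistical theory of noisy diffusions does not settle either question. High-frequency results \cite{GloterJacod,NakakitaUchida} concern regimes in which local averaging recovers the path. Likelihood theory for hidden Markov models \cite{Douc} gives consistency up to equality of the observed laws, but does not say whether that law determines the equation. Identifiability of partially observed SDEs has been studied model by model through moment equations \cite{Browning}. A recent general principle \cite{WieckSosa} bounds the number of random statistics needed to identify a dynamic model. Under heavy noise, however, the cost of a statistic depends on its polynomial order.

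That dependence is well understood for independent samples. In multi-reference alignment and related problems, the sample size is governed by the lowest order of moments that identifies the signal, and this order is often three \cite{Perry,BNR,Balanov}. Three consecutive observations also identify many hidden Markov models with finitely many states \cite{Hsu,Gassiat}. Those results use the full joint law of the three observations, which involves moments of all orders. For a diffusion the state space is infinite, and nothing obvious bounds the order required. A drift of degree $m$ already enters the equation for the two-point correlation through moments of order $m+1$.

In this work we show that the degree of the drift, the dimension and the number of observed coordinates have no effect on the exponent. For almost every system, moments of order at most three determine the SDE (Theorem~\ref{thm:id}). A record of length of order $R^3$ is therefore sufficient (Theorem~\ref{thm:upper}), and no method can do with less (Theorem~\ref{thm:lower}). For a cubic drift this replaces $R^6$ by $R^3$, and for a quintic drift it replaces $R^{10}$ by $R^3$. Symmetric systems can be harder, and we find the exact worst case for gradient systems (Theorem~\ref{thm:worst}).

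\section{Weak-form moments of a noisy SDE}

\subsection{Model}
Fix a dimension $d\ge1$, an odd degree $m\ge3$ and a number $1\le d_y\le d$ of observed coordinates. We consider the stationary state-space model
\begin{align}
\text{State:}\quad&\dd X_t=f(X_t)\dd t+\sqrt{2D}\dd W_t,\qquad f=-D\nabla U+b,\label{eq:state}\\
\text{Obs.:}\quad&Y_{t_n}=(X^1_{t_n},\dots,X^{d_y}_{t_n})+\eta_n,\qquad \eta_n\overset{\text{iid}}{\sim}\mathcal N(0,RI).\label{eq:obs}
\end{align}
Here $t_n=n\Delta t$ for $0\le n<N$, the record length is $T=N\Delta t$, and the errors are independent of $X$. The matrix $D$ is constant and positive definite. The potential $U$ is a homogeneous polynomial of degree $m+1$, positive away from the origin. The field $b$ is an \emph{arbitrary} polynomial vector field of degree at most $m-1$. Thus only the leading, confining part of the drift has gradient form. The process has a unique invariant density $\pi$ (Lemma~\ref{lem:basic}), and its generator is
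\[
\cL=\nabla\cdot D\nabla+f\cdot\nabla .
\]

The unknown parameter $\theta=(D,U,b)$ ranges over an open convex set $\cM$. Throughout, $\cA$ denotes any one of four convex families: all of $\cM$; the models with $D$ diagonal; the models with $D=I$; or the \emph{gradient family}, in which $D=I$ and $b$ is a gradient. ``Almost every'' refers to Lebesgue measure on $\cA$.

We write $\theta'\sim\theta$ if an invertible affine map of $\R^d$ that leaves the first $d_y$ coordinates unchanged carries one SDE to the other. The class of $\theta$ is denoted by $[\theta]$. Equivalent models produce data with the same law, so $[\theta]$ is the most that can be learned. When $d_y=d$ we have $[\theta]=\{\theta\}$.

\subsection{Products over disjoint windows}
For observed indices $a_0,\dots,a_j\le d_y$ and gaps $s_1,\dots,s_j>0$, the \emph{observed moments} of order $j+1$ are
\[
M_\theta^{a_0\dots a_j}(s_1,\dots,s_j)=\E_\theta\bigl[X^{a_0}_0X^{a_1}_{s_1}\cdots X^{a_j}_{s_1+\dots+s_j}\bigr].
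\]
By continuity they also determine the moments in which some times coincide.

Tile the record with windows of $L$ samples and span $T_w=L\Delta t$. A test function supplies weights $\phi_0,\dots,\phi_{L-1}$ with $\sum_n\phi_n=1$ and $0\le\phi_n\le c_\phi/L$. The weak-form integral on window $k$ is
\[
\mathsf y_k=\sum_{n=0}^{L-1}\phi_nY_{t_{kL+n}} .
\]
Distinct windows carry independent errors. The mean of a product of $j$ such integrals on distinct windows is therefore an average of observed moments of order $j$, whatever the value of $R$. Its variance is $O((1+R/L)^j)$.

\section{The noise cost of weak-form instrumental variables}

Suppose that $d_y=d$ and that the term candidates are all monomials of degree at most $m$. For one equation and one window pair, WAIVES forms
\[
A=\Delta t\sum_n\phi(t_n)\,\widetilde g(Y_{t_n}),\qquad Z=\Delta t\sum_n\chi(t_n)\,\widetilde g(Y_{t_n}).
\]
The test functions $\phi$ and $\chi$ have disjoint, nonempty supports on the grid. The vector $\widetilde g=e^{-R\Delta_x/2}g$ contains the debiased monomials. The residual $\varepsilon$ is a linear function of the data on the target window, minus the pairing of $A$ with the true coefficients. The asymptotic covariance in \cite[Theorem~2]{RBD} is
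\[
\mathbf G=\mathbf Q^{-1}\Var(Z\varepsilon)\,\mathbf Q^{-\top},\qquad \mathbf Q=\E[ZA^\top].
\]

\begin{proposition}\label{prop:iv}
Fix $\theta\in\cM$, the sampling step and the test functions. Then $\mathbf Q$ does not depend on $R$. If it is invertible, then $\tr\mathbf G\ge cR^{2m}$ for some $c>0$ and all $R$.
\end{proposition}

All proofs are in Appendix~\ref{app}. In short, the noise is raised to the power $m$ once in the instrument and once in the regressor. Debiasing removes the resulting mean but not the variance. To do better we must identify the nonlinear terms without ever evaluating them on the data.

\section{Identification from three disjoint windows}

\subsection{Hidden coordinates}
Differentiating an observed moment in its gaps inserts copies of $\cL$ between the coordinates. The observed moments therefore determine $\pi(w1)$ for every noncommutative polynomial $w$ in $\cL,x_1,\dots,x_{d_y}$, where $x_a$ acts by multiplication. Consider the particular expressions
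\begin{equation}\label{eq:words}
v=\tfrac12[\cL,x_1],\qquad q=-\ad_v^{2m-2}\cL,\qquad \ell_1=x_1,\qquad \ell_{i+1}=\tfrac12[[\cL,q],\ell_i],
\end{equation}
with $\ad_v=[v,\cdot\,]$. We will see that each $\ell_i$ is multiplication by an affine function of the \emph{full} state. Its gradient is $(SD)^{i-1}e_1$, where $S$ is the constant matrix
\[
S=\tfrac14\nabla^2\,(De_1\cdot\nabla)^{2m-2}\,(\nabla U\cdot D\nabla U).
\]
This leads to a rank condition of Kalman type:
\begin{equation}\label{eq:rank}
e_1,\ SDe_1,\ \dots,\ (SD)^{d-1}e_1\quad\text{span }\R^d .
\end{equation}

\begin{proposition}\label{prop:hidden}
If $\theta\in\cM$ satisfies \eqref{eq:rank} and $\theta'\in\cM$ has the same observed moments of all orders, then $\theta'\sim\theta$. Condition \eqref{eq:rank} fails only on a proper algebraic subset of $\cA$.
\end{proposition}

\subsection{From third-order moments to all moments}
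The expressions \eqref{eq:words} involve moments of high order, which are expensive to measure. We now show that they do not have to be measured.

Fix a polynomial $u_0$ of degree at most $m$, the same for all $\theta$. Put
\[
\psi=e^{-(U+u_0)/2},\qquad H=-\psi\,\cL\,\psi^{-1}\quad\text{on }L^2(\R^d).
\]
The operator $H$ has compact resolvent. The transform $\int_0^\infty e^{zs}M^{11}_\theta(s)\dd s$ continues to a meromorphic function of $z$ whose poles are among the eigenvalues of $H$ (Lemma~\ref{lem:basic}).

\begin{definition}
The model $\theta$ is \emph{visible} if every eigenvalue of $H$ is algebraically simple and every nonzero eigenvalue is a pole of this transform.
\end{definition}

In a visible model every relaxation mode leaves a trace in the autocorrelation of $X^1$. The two outer factors of a three-point moment can then select any two modes, and the middle factor gives the matrix element of a coordinate between them. These matrix elements determine all longer products.

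\begin{proposition}\label{prop:three}
If two visible models have the same observed moments of order at most three, they have the same observed moments of all orders.
\end{proposition}

The main difficulty is to show that visible models exist. Visibility imposes infinitely many conditions on finitely many parameters. It fails for linear drifts, and $H$ is in general not self-adjoint.

\begin{proposition}\label{prop:generic}
There is a choice of $u_0$ for which almost every $\theta\in\cA$ is visible.
\end{proposition}

We first construct one visible gradient model near an Ornstein--Uhlenbeck limit. There the weight of each mode is governed by a coefficient of Poincar\'e's linearizing series. We then show that every eigenvalue of every model is an analytic continuation of an eigenvalue of this one. Analytic paths are a known route to generic spectral properties of self-adjoint operators \cite{HillairetJudge,PrivatSigalotti}. Without self-adjointness we must also exclude branches of eigenvalues that escape to infinity.

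\begin{theorem}\label{thm:id}
For almost every $\theta\in\cA$, every $\theta'\in\cA$ with the same observed moments of order at most three satisfies $\theta'\sim\theta$.
\end{theorem}

The competitor $\theta'$ is not assumed to be generic, and the case $d_y=1$ is included.

\section{The estimator and its optimality}

\subsection{The three-window estimator}
Let $\Theta\subset\cA$ be compact and let $J=\lfloor1/T_w\rfloor$, with $T_w\le1$.
\begin{enumerate}
\item For all $a,b,c\le d_y$ and $1\le i,j\le J$, average the quantities
\[
\mathsf y^a_k,\qquad \mathsf y^a_k\,\mathsf y^b_{k+i},\qquad \mathsf y^a_k\,\mathsf y^b_{k+i}\,\mathsf y^c_{k+i+j}
\]
over the available $k$. Collect the averages in a vector $\widehat{\mathbf m}$.
\item Let $\mathbf m(\vartheta)=\E_\vartheta\widehat{\mathbf m}$, which does not depend on $R$. Return a minimizer $\hat\theta$ of $\|\widehat{\mathbf m}-\mathbf m(\vartheta)\|$ over $\vartheta\in\Theta$.
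\end{enumerate}

\begin{theorem}\label{thm:upper}
For almost every $\theta\in\cA$ and every compact $\Theta\subset\cA$ containing $\theta$, there is $T_0>0$ with the following property. For each span $T_w\le T_0$,
\[
\E_\theta\dist(\hat\theta,[\theta])^2\le C\,\frac{(1+R\Delta t)^3}{T}
\]
for all $R\ge0$, all $T\ge6$ and all steps $\Delta t=T_w/L$. The constant $C$ depends only on $\theta$, $\Theta$, $T_w$ and $c_\phi$.
\end{theorem}

\begin{remark}
The step $\Delta t$ need not tend to zero. The proof uses only that the errors are independent and centered with variance at most $R$, so they need not be Gaussian.
\end{remark}

\subsection{Lower bounds}
Let $\mathbb P_\theta^N$ be the law of the record. The next result carries the moment-matching bound for independent samples \cite{BNR} over to a single dependent trajectory.

\begin{proposition}\label{prop:tv}
Fix $\Delta t>0$. If $\theta,\theta'\in\cM$ have the same observed moments of order less than $k$, then
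\[
\TV(\mathbb P^N_\theta,\mathbb P^N_{\theta'})\le C\sqrt{N/R^k}
\]
for all $N$ and $R>0$, with $C$ independent of $N$ and $R$.
\end{proposition}

The \emph{mirror image} $\bar\theta$ of $\theta$ is the model of $2\,\E X_0-X_t$. It belongs to the same family $\cA$.

\begin{theorem}\label{thm:lower}
For almost every $\theta\in\cA$ we have $\bar\theta\not\sim\theta$, and for each $\Delta t>0$,
\[
\TV(\mathbb P^N_\theta,\mathbb P^N_{\bar\theta})\le C\sqrt{N/R^3}.
\]
Hence, if $N=o(R^3)$, the two error probabilities of any test between these models sum to at least $1-o(1)$, even when $R$ is known.
\end{theorem}

At any sufficiently small fixed step, Theorems~\ref{thm:upper} and~\ref{thm:lower} together say that almost every system can be learned when $N\gg R^3$ and cannot be learned when $N\ll R^3$. In particular, exact likelihood and filtering methods cannot improve on the exponent. Our last result describes what symmetry can cost.

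\begin{theorem}\label{thm:worst}
Let $d_y=d\ge2$ and let $\cA$ be the gradient family.
\begin{enumerate}
\item[(a)] There are distinct $\theta_\pm\in\cA$ such that $\TV(\mathbb P^N_{\theta_+},\mathbb P^N_{\theta_-})\le C\sqrt{N/R^{m+1}}$ for each $\Delta t>0$.
\item[(b)] Run the estimator with products of up to $m+1$ windows. For every $\theta\in\Theta$, every $\epsilon>0$ and every sufficiently small $T_w$, there is $C$ such that
\[
\mathbb P_\theta(|\hat\theta-\theta|\ge\epsilon)\le C(1+R\Delta t)^{m+1}/T\qquad\text{for all }R\ge0,\ T\ge2m+2 .
\]
\end{enumerate}
\end{theorem}

\section{Discussion}

Disjoint windows enter \cite{RBD} as a source of valid instruments. The results above show that they also suffice to reach the optimal noise exponent, provided the integral on each window is linear in the data. The nonlinearity of the drift and the hidden part of the state are then read from the way correlations depend on the gaps between windows.

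These are statements about information, and they have limits. Our estimator requires the model moments $\mathbf m(\vartheta)$, so it gives up the single linear solve of WAIVES. The constants depend on the system and may be large, and we make no claim about performance at moderate noise. The exceptional null set can contain sparse or symmetric models of interest, although Proposition~\ref{prop:hidden} applies to any model that passes the explicit test \eqref{eq:rank}. Quadratic systems such as Lorenz-63 enter our class only after a confining cubic term, however weak, is added.

Two questions remain open. The first is the worst-case exponent outside the gradient family. The second is whether second-order moments determine a generic model up to its mirror image. If they do, the squared error might fall to order $R^2/N$ once the threshold $R^3$ has been passed.

\appendix
\section{Proofs}\label{app}

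\subsection{The generator}
We use the bilinear pairing $\ip uv=\int uv$, and $\top$ denotes transposition with respect to it. Let $P_s$ be the transition semigroup, and put
\[
\Psi=U+u_0,\qquad \Gamma=\nabla U\cdot D\nabla U,\qquad \cV=\{u\in H^1(\R^d):|x|^mu\in L^2\},\qquad p=d+1 .
\]
Euler's identity gives $\Gamma\asymp|x|^{2m}$. Direct computation gives
\begin{equation}\label{eq:H}
H=-\nabla\cdot D\nabla+\tfrac14\Gamma-(b+D\nabla u_0)\cdot\nabla+w,\qquad\deg w\le2m-1,
\end{equation}
with coefficients that are polynomial in $\theta$. We define $H$ by its form on $\cV$. Part (iii) below is a nonreversible version of a standard consequence of intrinsic ultracontractivity \cite{DaviesSimon}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] On a complex neighborhood of any compact subset of $\cM$, the operators $H$ form a holomorphic family of type (B) \cite[\S VII.4]{Kato}. There are constants such that, on this neighborhood,
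\[
\operatorname{Re}\ip{\bar u}{(H+c)u}\ge c'\|u\|_\cV^2,\qquad \sum_{\lambda}|\lambda+c|^{-p}\le\|(H+c)^{-1}\|_{S_p}^p\le C .
\]
Here $S_p$ is the Schatten class and eigenvalues are counted with algebraic multiplicity. For real $\theta$ and every $\epsilon>0$, we have $\|(H-z)^{-1}\|=O(1/|z|)$ as $z\to\infty$ in $|\arg z|\ge\epsilon$.
\item[(ii)] There is a unique invariant density $\pi$. It is smooth and positive and has all moments. The eigenvalue $0$ of $H$ is simple, with projection $E_0=\psi\ip{\rho}{\cdot\,}$, where $\rho=\pi/\psi\in\cV$. The moments
\begin{equation}\label{eq:mom}
M_\theta^{a_0\dots a_j}(s_1,\dots,s_j)=\ip{\rho}{x_{a_0}e^{-s_1H}x_{a_1}\cdots e^{-s_jH}x_{a_j}\psi}
\end{equation}
are jointly real analytic in $\theta$ and the positive gaps.
\item[(iii)] For every $s>0$ there is $a>0$ such that $P_s(x,\cdot)\ge a\pi$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
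(i) The first two terms of \eqref{eq:H} give a positive form equivalent to $\|\cdot\|_\cV^2$. The other two have relative form bound zero, because their coefficients have degrees at most $m-1$ and $2m-1$. This gives coercivity, which persists for nearby complex $\theta$. For real $\theta$ it also confines the numerical range to $|\arg(z+C_\epsilon)|\le\epsilon/2$, which gives the resolvent bound. The resolvent factors as $L^2\hookrightarrow\cV'\to\cV\hookrightarrow L^2$. By comparison with the harmonic oscillator, each embedding has singular values $O(n^{-1/(2d)})$. The resolvent thus lies in $S_p$, and Weyl's inequality bounds the sum over eigenvalues.

(ii) We use a standard Lyapunov fact. Suppose that a diffusion with generator $\mathcal G$ admits a smooth $\Phi\ge1$, tending to infinity, with
\begin{equation}\label{eq:lyap}
\mathcal G\Phi\le C-c\,\Phi^{2m/(m+1)} .
\end{equation}
Then it does not explode, and $\sup_x\E_x\Phi(X_s)<\infty$ for every $s>0$. This follows from Dynkin's formula and Jensen's inequality, since the exponent exceeds one.

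For $\cL$, the function $\Phi=1+U$ satisfies \eqref{eq:lyap}. The transition density $p_s$ is positive and continuous by ellipticity. Doeblin's condition follows, and with it uniform ergodicity. The bound $\cL e^{U/2}\le C-e^{U/2}$ gives all moments of $\pi$.

We have $e^{-sH}u=\psi P_s(u/\psi)$. Indeed, both sides are limits of the Dirichlet semigroups on large balls, the left because $C_c^\infty$ is a form core and the right by non-explosion. For $u,v\in C_c^\infty$, ergodicity then gives
\[
z\ip v{(H+z)^{-1}u}\to\pi(u/\psi)\ip v\psi\qquad\text{as }z\downarrow0 .
\]
This identifies $E_0$, and shows that $\rho$ lies in the range of $E_0^\top$, hence in $\cV$. The Markov property gives \eqref{eq:mom}. Each $x_a$ maps $\cV$ to $L^2$. The operators $E_0$ and $e^{-sH}$ are contour integrals of the resolvent, so they are analytic as maps $\cV'\to\cV$. This proves analyticity of the moments.

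(iii) For fixed $\alpha$,
\[
\cL^\top e^{-\alpha\Psi}=\bigl[(\alpha^2-\alpha)\Gamma+O(1+|x|^{2m-1})\bigr]e^{-\alpha\Psi}.
\]
Take $\alpha=3/4$ and $\alpha=2$. Outside a large ball, $H^\top e^{-\Psi/4}\ge0\ge H^\top e^{-3\Psi/2}$, while $H^\top\rho=0$ everywhere. By (i), the form of $H$ is positive definite on functions that vanish on a large enough ball. Choose $C$ large and $c$ small so that $(\rho-Ce^{-\Psi/4})_+$ and $(ce^{-3\Psi/2}-\rho)_+$ vanish on that ball. Testing the inequalities against these two functions shows that both are zero. Hence
\[
ce^{-3\Psi/2}\le\rho\le Ce^{-\Psi/4}.
\]

The time reversal of the stationary process has generator $\cL^*u=\pi^{-1}\cL^\top(\pi u)$. For a large constant $C'$, the function $\Phi=C'-\log\rho$ is comparable to $1+|x|^{m+1}$, and
\[
\cL^*\Phi\le\rho\,\cL^*(1/\rho)=\psi^{-1}\cL^\top\psi\le C-c|x|^{2m}.
\]
So \eqref{eq:lyap} holds in both directions of time. For each $s$ there is thus a ball $K$ with $P_s(x,K)\ge\frac12$ and $P^*_s(y,K)\ge\frac12$ for all $x,y$. With $\kappa=\min_{z,z'\in K}p_s(z,z')/\pi(z')>0$,
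\[
p_{3s}(x,y)\ge P_s(x,K)\,\kappa\int_K\pi(z')p_s(z',y)\dd z'=\kappa P_s(x,K)P^*_s(y,K)\pi(y)\ge\tfrac\kappa4\pi(y).\qedhere
\]
\end{proof}

The eigenfunction expansions of $H$ need not converge. The next lemma replaces them, by the argument of Keldysh's completeness theorem.

\begin{lemma}\label{lem:poles}
Let $H,H'$ belong to $\theta,\theta'\in\cM$, and let $u,v,u',v'\in L^2$. If
\[
F(z)=\ip u{(H-z)^{-1}v}-\ip{u'}{(H'-z)^{-1}v'}
\]
has no poles, then $F=0$. Consequently $\ip u{e^{-sH}v}=\ip{u'}{e^{-sH'}v'}$ for all $s>0$.
\end{lemma}

\begin{proof}
For $K\in S_p$, Carleman's estimate shows that $(I-zK)^{-1}$ is an entire operator function divided by an entire scalar function, both of order at most $p$ \cite[\S XI.9]{DS}. Apply this with $K=(H+c)^{-1}$ and $K=(H'+c)^{-1}$. The entire function $F$ then has order at most $p$. By Lemma~\ref{lem:basic}(i), it tends to zero outside a sector of opening less than $\pi/p$. The Phragm\'en--Lindel\"of principle bounds it inside that sector, and Liouville's theorem gives $F=0$. The last assertion is uniqueness of Laplace transforms.
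\end{proof}

\subsection{Instrumental variables and hidden coordinates}

\begin{proof}[Proof of Proposition~\ref{prop:iv}]
Given $X$, the vectors $Z$ and $A$ are independent, and their means do not depend on $R$. Hence neither does $\mathbf Q$.

Let $g_j$ be a monomial of degree $m$, and let $a$ index the equation. Expand $Z_j$ and $\varepsilon$ in Hermite polynomials of the errors. Their components of top degree $m$ are
\[
\Delta t\sum_n\chi(t_n)\,\widetilde g_j(\eta_n)\qquad\text{and}\qquad\Delta t\sum_n\phi(t_n)\,\widetilde{(D\nabla U)_a}(\eta_n).
\]
The polynomial $(D\nabla U)_a$ is nonzero, because $U$ is not constant along any line through the origin. The two components are independent, and each has variance equal to a positive multiple of $R^m$. Their product is the component of degree $2m$ of $Z_j\varepsilon$. Thus $\Var(Z_j\varepsilon)\ge cR^{2m}$. Finally, $\tr\mathbf G\ge\|\mathbf Q\|^{-2}\tr\Var(Z\varepsilon)$.
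\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
We write the generator in the covariant form familiar from reciprocal diffusions \cite{Krener}. With $\beta=\frac12D^{-1}f$ and $\nabla_a=\partial_a+\beta_a$,
\[
\cL=\sum_{a,b}D_{ab}\nabla_a\nabla_b-V,\qquad V=\beta\cdot D\beta+\operatorname{div}(D\beta).
\]
The polynomial $V$ has degree $2m$ and leading part $\Gamma/4$. Put $e=De_1$. Then $v=\sum_ae_a\nabla_a$, and $\ad_v$ acts on multiplication operators as the directional derivative $\partial_e$.

The leading part of $\beta$ is a gradient, so $[\nabla_a,\nabla_b]=\partial_a\beta_b-\partial_b\beta_a$ has degree at most $m-2$. Hence $\ad_v^{m-1}\nabla_b$ is a constant and $\ad_v^m\nabla_b=0$. By the Leibniz rule, $\ad_v^{2m-2}(\nabla_a\nabla_b)$ is a constant. Therefore $q=\partial_e^{2m-2}V+\text{const}$, a quadratic polynomial with Hessian $S$. For any two functions $g,h$,
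\begin{equation}\label{eq:carre}
\tfrac12[[\cL,g],h]=\nabla g\cdot D\nabla h .
\end{equation}
By induction, $\ell_i$ is affine with gradient $(SD)^{i-1}e_1$. This holds for every model in $\cM$.

Now let $\theta$ and $\theta'$ have the same observed moments. For polynomials $g_i$ in the observed coordinates, differentiate $\pi(g_0P_{s_1}g_1\cdots P_{s_j}g_j)$ at $s_j=0$, then at $s_{j-1}=0$, and so on. At each stage Dynkin's formula is applied to a polynomial. It follows that $\pi(w1)=\pi'(w'1)$, where $w$ is any noncommutative polynomial in $\cL,x_1,\dots,x_{d_y}$ and $w'$ is the same expression in $\cL'$.

By \eqref{eq:carre}, the constant Gram matrices $(\nabla\ell_i\cdot D\nabla\ell_j)$ and $(\nabla\ell_i'\cdot D'\nabla\ell_j')$ are therefore equal. Under \eqref{eq:rank}, both $\ell=(\ell_1,\dots,\ell_d)$ and $\ell'$ are affine coordinate systems. Write each model in its own such coordinates. For all polynomials $g,h$ on $\R^d$ we then have $\pi(g)=\pi'(g)$ and $\pi(g\cL h)=\pi'(g\cL'h)$. Hence $\pi(g(\cL-\cL')h)=0$. The choice $g=(\cL-\cL')h$ gives $\cL=\cL'$.

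Thus $(\ell')^{-1}\circ\ell$ carries $\theta$ to $\theta'$. For $a\le d_y$, write $x_a=h_a(\ell)$ with $h_a$ affine. Then $\pi'((x_a-h_a(\ell'))^2)=\pi((x_a-h_a(\ell))^2)=0$. The map therefore preserves $x_a$, and $\theta'\sim\theta$.

The determinant in \eqref{eq:rank} is a polynomial in $\theta$. It remains to find one gradient model where it is nonzero, and we may assume $d\ge2$. Write $x=(x_1,z)$, choose distinct $\kappa_a>0$, and take $D=I$, $b=0$ and
\[
U=x_1^{m+1}+\epsilon x_1^m\sum_az_a+x_1^{m-1}\sum_a\kappa_az_a^2+|z|^{m+1}.
\]
This is positive away from the origin for small $\epsilon$. In $|\nabla U|^2$ the coefficient of $x_1^{2m-1}z_a$ is $\epsilon(2m(m+1)+4\kappa_a)$. The coefficient of $x_1^{2m-2}$ is $\sum_a(2(m^2-1)\kappa_a+4\kappa_a^2)z_a^2+O(\epsilon^2)$. So the block $S_{zz}$ tends to a diagonal matrix with distinct entries, while $S_{z1}/\epsilon$ is a fixed vector with no zero entry. For small $\epsilon\ne0$, the vector $S_{z1}$ is cyclic for $S_{zz}$, and therefore $e_1$ is cyclic for $S$.
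\end{proof}

\subsection{Third-order moments}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $\lambda_0=0,\lambda_1,\dots$ be the eigenvalues of a visible model, with rank-one Riesz projections $E_j$. The transform of $M^{11}$ is $\ip{x_1\rho}{(H-z)^{-1}x_1\psi}$. Visibility therefore means that
\[
c_j:=\ip{x_1\rho}{E_jx_1\psi}\ne0\qquad(j\ge1).
\]
Put $\varphi_0=\psi$ and $\rho_0=\rho$. For $j\ge1$ put $\varphi_j=E_jx_1\psi$ and $\rho_j=E_j^\top x_1\rho/c_j$. These functions lie in $\cV$, and $E_j=\varphi_j\ip{\rho_j}{\cdot\,}$.

The two models have the same $M^{11}$, hence the same $\lambda_j$ and $c_j$. Take the transform of $M^{1a1}(s_1,s_2)$ in $s_1$ and its residue at $\lambda_i$, and then do the same in $s_2$ at $\lambda_j$. This yields $c_i\ip{\rho_i}{x_a\varphi_j}$ for $i,j\ge1$. When $i=0$ or $j=0$, use $M^{a1}$, $M^{1a}$ or $M^a$ instead. Thus $\ip{\rho_i}{x_a\varphi_j}$ agrees in the two models for all $i,j\ge0$ and $a\le d_y$.

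We show by induction on $n$ that
\[
\ip{\rho_i}{x_{a_0}e^{-s_1H}x_{a_1}\cdots e^{-s_nH}x_{a_n}\varphi_j}
\]
agrees for all $i,j$, all observed indices and all positive gaps. The case $n=0$ has just been proved. For $n\ge1$ write the expression as $\ip u{e^{-s_1H}v}$, where $u=x_{a_0}\rho_i$ and $v=x_{a_1}\cdots e^{-s_nH}x_{a_n}\varphi_j$ lie in $L^2$. The poles of $\ip u{(H-z)^{-1}v}$ are simple, and the residue at $\lambda_l$ is
\[
-\ip{\rho_i}{x_{a_0}\varphi_l}\ip{\rho_l}{v}.
\]
By the induction hypothesis these residues agree in the two models. Lemma~\ref{lem:poles} completes the step. The case $i=j=0$ is \eqref{eq:mom}.
\end{proof}

\subsection{Almost every model is visible}

\begin{lemma}\label{lem:base}
There is a gradient model $\theta_0=(I,U,-\nabla u_0)$ that is visible when $H$ is defined with this $u_0$. Its operator $H$ is self-adjoint.
\end{lemma}

\begin{proof}
\emph{A path of models.} Choose a symmetric matrix $\Omega$ with rationally independent eigenvalues $\omega_a\in(1,2)$ and with orthonormal eigenvectors whose first components all equal $d^{-1/2}$. Multi-indices below refer to the coordinates $\xi$ in this eigenbasis. For $t\ge t_0$, with $t_0$ large, put $\epsilon=e^{-t}$, $\tau=1/t$ and
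\[
\Phi(y)=\tfrac12y\cdot\Omega y+\tfrac\tau3y_1^3+|y|^4+|y|^{m+1},\qquad\Psi_t(x)=\epsilon^{-2}\Phi(\epsilon x).
\]
The model with $D=I$ and drift $-\nabla\Psi_t$ is in the gradient family. Conjugating by $e^{-\Psi_t/2}$ gives the self-adjoint operator $H_t=-\Delta+V_t$, where
\[
V_t(x)=\epsilon^{-2}B(\epsilon x)-G(\epsilon x),\qquad B=\tfrac14|\nabla\Phi|^2,\qquad G=\tfrac12\Delta\Phi .
\]
This is a self-adjoint holomorphic family of type (B) with compact resolvent. By the Rellich--Kato theorem \cite[Theorem~VII.3.9, Remark~VII.4.22]{Kato}, it has a complete orthonormal system of eigenfunctions that, together with their eigenvalues, are analytic on the whole interval. Fix one branch $(\lambda(t),u_t)$.

\emph{The branch stays bounded.} At $\tau=0$, the polynomial $B$ is a sum of positive homogeneous forms whose degrees lie between $2$ and $2m$ and include $2$, $4$ and $2m$. The terms containing $\tau$ have degrees between $3$ and $m+2$. For small $\tau$ it follows that
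\[
B\asymp|y|^2+|y|^{2m},\qquad|\partial_\tau B|\le CB,\qquad y\cdot\nabla B-2B\ge c|y|^4-C\tau|y|^3\ge-C\tau^2B .
\]
We also have $|G|\le C(1+B)$ and $|\partial_\tau G|+|y\cdot\nabla G|\le C\sqrt B\le C\epsilon(1+\epsilon^{-2}B)$. For a suitable constant $C_0$, therefore, $V_t+C_0\asymp1+\epsilon^{-2}B\ge c|x|^2$, and
\[
\partial_tV_t=-\epsilon^{-2}(y\cdot\nabla B-2B)+y\cdot\nabla G-\tau^2(\epsilon^{-2}\partial_\tau B-\partial_\tau G)\le Ct^{-2}(V_t+C_0).
\]
The Hellmann--Feynman formula gives $\lambda'\le Ct^{-2}(\lambda+C_0)$. Since $\lambda\ge0$, the branch is bounded.

The family $(u_t)$ is then bounded in $H^1$ with $|x|u_t$ bounded in $L^2$, so it is precompact in $L^2$. As $t\to\infty$, the potential $V_t$ tends locally uniformly to $\frac14|\Omega x|^2-\frac12\tr\Omega$. Every limit point of $u_t$ is thus a normalized eigenfunction of this harmonic oscillator. Its eigenvalues $\omega\cdot\alpha$, $\alpha\in\mathbb N_0^d$, are simple and isolated. Hence $\lambda(t)\to\omega\cdot\alpha$ for a single $\alpha$, and by orthogonality different branches have different $\alpha$. By analyticity, two branches of eigenvalues meet at only countably many $t$. The branch with $\alpha=0$ is the normalized ground state $\psi_t\propto e^{-\Psi_t/2}$.

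\emph{The linearizing series.} Put $F=-\nabla\Phi$. Let $h(w)=\sum_{|\beta|\ge1}h_\beta\,\xi(w)^\beta$ be the formal series, tangent to the identity, that solves $-(\Omega w\cdot\nabla)h=F(h)$. For $|\beta|\ge2$ its coefficients are determined by
\[
(\omega\cdot\beta-\Omega)h_\beta=\Bigl[\tau(e_1\cdot h)^2e_1+\bigl(4|h|^2+(m+1)|h|^{m-1}\bigr)h\Bigr]_\beta ,
\]
where $[\,\cdot\,]_\beta$ extracts a coefficient. The matrix on the left is positive definite. By induction, $e_1\cdot h_\beta$ is a polynomial in $\tau$ of degree at most $|\beta|-1$. Its coefficient $k_\beta$ of $\tau^{|\beta|-1}$ equals $d^{-1/2}$ for $|\beta|=1$, and otherwise
\[
k_\beta=e_1\cdot(\omega\cdot\beta-\Omega)^{-1}e_1\sum_{\substack{\beta'+\beta''=\beta\\ \beta',\beta''\ne0}}k_{\beta'}k_{\beta''}>0 .
\]
The polynomial is thus nonzero, and $|e_1\cdot h_\beta|\ge c_\beta\tau^{|\beta|-1}$ for all small $\tau>0$.

Define the functionals $\Lambda_\beta(g)=[g\circ h]_\beta$ on polynomials. They satisfy $\Lambda_\beta(F\cdot\nabla g)=-(\omega\cdot\beta)\Lambda_\beta(g)$, and they vanish on monomials of degree greater than $|\beta|$. Those with $|\beta|\le n$ form a basis for the dual of the space $\mathcal P_n$ of polynomials of degree at most $n$. The change of basis is unitriangular and polynomial in $\tau$, so it and its inverse are bounded.

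\emph{The branch is seen by $x_1$.} Let $n=|\alpha|\ge1$, and put
\[
\mu_t(g)=\epsilon^{-n}\ip{u_t}{g(\epsilon x)\psi_t}.
\]
Since $\Psi_t\ge c|x|^2$, each $\xi^\beta\psi_t$ converges in $L^2$. Hence $\mu_t(\xi^\beta)=O(\epsilon)$ for each fixed $\beta$ with $|\beta|>n$. Moreover $|\mu_t(\xi^\alpha)|$ has a positive limit, because the Hermite polynomial of index $\alpha$ is not orthogonal to $\xi^\alpha$. Write $\mu_t=\sum_{|\beta|\le n}\gamma_\beta\Lambda_\beta$ on $\mathcal P_n$. Then $\|\gamma\|\ge c>0$ for large $t$.

In the variable $y=\epsilon x$ the generator is $\epsilon^2\Delta+F\cdot\nabla$. The eigenvalue equation therefore reads $\mu_t(\epsilon^2\Delta g+F\cdot\nabla g+\lambda g)=0$. On $\mathcal P_n$ this gives
\[
\sum_{|\beta|\le n}\gamma_\beta\,(\lambda(t)-\omega\cdot\beta)\,\Lambda_\beta=O(\epsilon\|\gamma\|).
\]
So $\gamma_\beta=O(\epsilon\|\gamma\|)$ for $\beta\ne\alpha$, and
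\[
\mu_t(y_1)=\gamma_\alpha\bigl(e_1\cdot h_\alpha+O(\epsilon)\bigr).
\]
This is nonzero for large $t$, since $\epsilon=e^{-t}$ is eventually smaller than any multiple of $\tau^{n-1}$. The analytic function $\ip{u_t}{x_1\psi_t}$ thus has only countably many zeros.

There are countably many branches. We can therefore choose $t$ at which no two eigenvalues meet and none of these functions vanishes. The model at this $t$ is visible, with $u_0$ the part of $\Psi_t$ of degree at most $m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Use the $u_0$ and $\theta_0$ of Lemma~\ref{lem:base}. Fix $\theta\in\cA$, and let $H(s)$ belong to $\theta_0+s(\theta-\theta_0)$. Choose a bounded connected complex neighborhood $\mathcal N$ of $[0,1]$ on which Lemma~\ref{lem:basic}(i) holds and the eigenvalue $0$ is simple. The set
\[
\mathcal Z=\{(s,\lambda)\in\mathcal N\times\mathbb C:\lambda\text{ is an eigenvalue of }H(s)\}
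\]
is locally the zero set of the characteristic polynomial of a holomorphic matrix. It is therefore an analytic curve with countably many irreducible components. Each component carries a constant multiplicity, which is the algebraic multiplicity of the eigenvalue outside a discrete set.

We claim that every component $\mathcal Z_1$ meets $\{s=0\}$. Suppose that one does not, and put
\[
g(s,z)=\sum_{\lambda:\,(s,\lambda)\in\mathcal Z_1}(\lambda-z)^{-p-1},
\]
counting each point by its local number of sheets. By Lemma~\ref{lem:basic}(i), the tails of the sum are uniformly small. So $g$ is holomorphic off $\mathcal Z_1$, and each function $g_j(z)=\partial_s^jg(0,z)$ is entire.

The self-adjoint operator $H(0)$ has $O(r^d)$ eigenvalues below $r$. There are thus radii $r\to\infty$ for which the circle $|z|=r$ is at distance at least $2r^{-p}$ from its spectrum. Within distance $r^{-p}$ of such a circle, the spectral theorem gives
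\[
\|(H(0)-z)^{-1}\|_{\cV'\to\cV}\le Cr^{p+1}.
\]
Also $\|H(s)-H(0)\|_{\cV\to\cV'}\le C|s|$. For $|s|\le cr^{-p-1}$, therefore, $H(s)$ has no eigenvalue within $r^{-p}$ of the circle. It has $O(r^p)$ eigenvalues of modulus at most $2r$, so $|g(s,z)|\le Cr^{p(p+2)}$ on the circle. Cauchy's estimate in $s$ now bounds $g_j$ on these circles by a fixed power of $r$. Hence $g_j$ is a polynomial.

All eigenvalues have real part greater than $-c$, so $g(s,z)\to0$ as $z\to-\infty$, uniformly in $s\in\mathcal N$. Thus every $g_j$ vanishes. It follows that $g(s,z)=0$ for all $s\in\mathcal N$ and $\operatorname{Re}z<-c$. But $g(s,\cdot)$ is meromorphic in the plane, and it has a pole whenever $s$ is in the projection of $\mathcal Z_1$. This contradiction proves the claim.

The spectrum of $H(0)$ is simple, so every component has multiplicity one. Outside a discrete subset of $\mathcal Z$, all eigenvalues are therefore simple. A component remains connected after this subset is removed, and on it the weight
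\[
\tr\bigl(E_0(s)\,x_1\,E(s,\lambda)\,x_1\bigr)
\]
is holomorphic, where $E(s,\lambda)$ is the Riesz projection. For real $s$ this weight is the number $c_j$ above. On every component other than $\{\lambda=0\}$ it is nonzero over $s=0$, so it has only countably many zeros.

Thus all but countably many points of the segment from $\theta_0$ to $\theta$ are visible. The visible set is Borel, since the conditions on eigenvalues with $|\lambda|\le n$ are open for each $n$. Fubini's theorem in polar coordinates about $\theta_0$ completes the proof.
\end{proof}

\subsection{Identification and the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
It remains to exclude competitors that are not visible. Call an observed moment \emph{basic} if it has order at most three and gaps in $(0,1)$. By analyticity, the basic moments determine those of the same order with arbitrary gaps.

Let $r\ge1$ be the largest dimension spanned by the differentials of the basic moments at a point of $\cA$. It is attained on an open set $\mathcal O$ of full measure. Cover $\mathcal O$ by countably many charts $O_n\cong B_n\times F_n$, where $B_n\subset\R^r$ and $F_n$ are balls and the first coordinate is a tuple $M^{(n)}$ of $r$ basic moments. The ball $F_n$ may be a point. Since $r$ is maximal, every basic moment depends on the first coordinate alone in such a chart.

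By Proposition~\ref{prop:generic} and Fubini's theorem, there is a null set $N_n\subset B_n$ such that visible models are dense in every fiber over $B_n\setminus N_n$. Put
\[
\mathcal E=(\cA\setminus\mathcal O)\cup\bigcup_n(N_n\times F_n).
\]
For each $j$, the image $M^{(j)}(\mathcal E)$ is null in $\R^r$. For $\cA\setminus\mathcal O$ this is Sard's theorem. For $N_n\times F_n$ it holds because $M^{(j)}$ factors through a smooth map $B_n\to\R^r$.

Consequently almost every $\theta$ is visible, satisfies \eqref{eq:rank}, and shares its basic moments with no point of $\mathcal E$. Fix such a $\theta$, and let $\theta'$ have the same basic moments. Then $\theta'\in\mathcal O$, and $\theta'$ is a limit of visible models with those same basic moments. By Proposition~\ref{prop:three}, these models share all their observed moments with $\theta$. By continuity, so does $\theta'$. Proposition~\ref{prop:hidden} gives $\theta'\sim\theta$.
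\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\theta$ as in the preceding proof. We first show that, for small $T_w$,
\begin{equation}\label{eq:stab}
\dist(\vartheta,[\theta])\le C\|\mathbf m(\vartheta)-\mathbf m(\theta)\|\qquad(\vartheta\in\Theta).
\end{equation}
Given a basic moment, choose the window lags nearest to its gaps. The corresponding entry of $\mathbf m$ is a convex combination of moments whose gaps differ from the given ones by at most $2T_w$. As $T_w\to0$, it converges to the given moment locally in $C^1$, uniformly in $L$ and the weights.

By compactness, it suffices to prove \eqref{eq:stab} near each $\theta'\in\Theta$. If some basic moment of $\theta'$ differs from that of $\theta$, the right side is bounded below near $\theta'$ for small $T_w$, and there is nothing more to prove. Otherwise $\theta'$ lies in a chart $B_n\times F_n$, with first coordinate $y'$ say. The whole fiber over $y'$ lies in $[\theta]$, by Theorem~\ref{thm:id}. The entries of $\mathbf m$ that approximate $M^{(n)}$ depend only on the first coordinate $y$, and they converge to the identity map in $C^1$ near $y'$. For small $T_w$ and $\vartheta$ near $\theta'$ we obtain
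\[
\|\mathbf m(\vartheta)-\mathbf m(\theta)\|\ge\tfrac12|y-y'|\ge c\dist(\vartheta,[\theta]).
\]
This proves \eqref{eq:stab}. The definition of $\hat\theta$ then gives $\dist(\hat\theta,[\theta])\le2C\|\widehat{\mathbf m}-\mathbf m(\theta)\|$.

Given $X$, the factors of each product in $\widehat{\mathbf m}$ are independent, with variances at most $c_\phi R\Delta t/T_w$. Each product thus has second moment at most $C(1+R\Delta t)^3$. It occupies at most three time units, so it overlaps only $O(1/T_w)$ others in the same average. Two products separated by a time $s>0$ have the same covariance as their noise-free versions. By Lemma~\ref{lem:basic}(iii), this covariance is $O(e^{-cs})$. Each average has of order $T/T_w$ terms, so
\[
\E\|\widehat{\mathbf m}-\mathbf m(\theta)\|^2\le C(1+R\Delta t)^3/T.\qedhere
\]
\end{proof}

\subsection{Lower bounds}
Write $\mathsf h^2$ for the squared Hellinger distance, normalized so that $\TV\le\mathsf h$ and $\mathsf h^2\le2$. The following is a form of the moment-matching bound of \cite{BNR} for unbounded vectors. It is important that its constant is free of the dimension.

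\begin{lemma}\label{lem:gauss}
Let $\xi,\xi'$ be random vectors with the same moments of order less than $k$, and let $\zeta$ be an independent standard Gaussian vector. Then
\[
\mathsf h^2(\xi+\zeta,\xi'+\zeta)\le C_k\,\delta,\qquad\delta=\E|\xi|^{2k}+\E|\xi'|^{2k}.
\]
\end{lemma}

\begin{proof}
We may assume $\delta\le\frac12$. Relative to the law of $\zeta$, the density of $\xi+\zeta$ at $z$ is $\E e^{\xi\cdot z-|\xi|^2/2}$. Let $p_1$ be the contribution of $\{|\xi|\le1\}$, and define $p_1'$ likewise. The remaining parts have total mass at most $\delta$. Hence
\[
\mathsf h^2\le\delta+\E\frac{(p_1-p_1')^2}{p_1}(\zeta).
\]
Let $\bar\xi=\E[\xi\mid|\xi|\le1]$. Jensen's inequality gives $p_1(z)\ge\frac12e^{\bar\xi\cdot z-1/2}$. For fixed vectors $x,y$,
\[
\E\bigl[e^{x\cdot\zeta-|x|^2/2}\,e^{y\cdot\zeta-|y|^2/2}\,e^{-\bar\xi\cdot\zeta}\bigr]=e^{(x-\bar\xi)\cdot(y-\bar\xi)-|\bar\xi|^2/2}.
\]
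Expanding the exponential, we obtain $\mathsf h^2\le\delta+2e^{1/2}\sum_j\|d_j\|^2/j!$, where
\[
d_j=\E\bigl[(\xi-\bar\xi)^{\otimes j};|\xi|\le1\bigr]-\E\bigl[(\xi'-\bar\xi)^{\otimes j};|\xi'|\le1\bigr].
\]
For $j<k$ the untruncated moments agree, so only the tails contribute and $\|d_j\|\le2^j\delta$. For $j\ge k$ we use $|\xi-\bar\xi|^j\le2^j(|\xi|^k+|\bar\xi|^k)$ on $\{|\xi|\le1\}$. Since $\E|\xi|^k\le\sqrt\delta$ and $|\bar\xi|^k\le2\sqrt\delta$, this gives $\|d_j\|\le6\cdot2^j\sqrt\delta$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
We split the sampled chain as in \cite{Nummelin}, using the invariant law itself as the regeneration law. This choice preserves the matching of moments.

Let $P=P_{\Delta t}$ and $\Pi(x,\cdot)=\pi$. By Lemma~\ref{lem:basic}(iii), one $a\in(0,1)$ makes $\widetilde P=(P-a\Pi)/(1-a)$ a Markov kernel in both models. It preserves $\pi$. Generate the chain with independent coins, using $\Pi$ with probability $a$ and $\widetilde P$ otherwise. Given the coins, the chain breaks into independent segments, each of them a stationary $\widetilde P$-chain.

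A joint moment of a segment has the form $\pi(g_0\widetilde Pg_1\cdots\widetilde Pg_n)$, with monomials $g_i$ in the observed coordinates. Expand each $\widetilde P$. Every occurrence of $\Pi$ cuts the expression into two factors. The moment is therefore a polynomial, depending only on $a$, in observed moments of no higher order. So the segments of the two models have the same moments of order less than $k$.

For a segment of length $n$, let $\xi$ be its vector of observed coordinates divided by $\sqrt R$. Then $\E|\xi|^{2k}\le n^kR^{-k}\pi(|x|^{2k})$. By Lemma~\ref{lem:gauss}, its noisy versions under the two models are at squared Hellinger distance at most $Cn^kR^{-k}$. This distance is subadditive over independent segments and jointly convex, so
\[
\mathsf h^2(\mathbb P^N_\theta,\mathbb P^N_{\theta'})\le CR^{-k}\,\E\sum_{\text{segments}}n^k\le C'NR^{-k}.
\]
The last step holds because there are $N$ possible starting points and each length is dominated by a geometric variable.
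\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Mirroring preserves means and covariances, so Proposition~\ref{prop:tv} applies with $k=3$.

Let $\theta$ be visible, and suppose that $\bar\theta\sim\theta$. Put $\bar x=x_1-\pi(x_1)$. Mirroring reverses the sign of third central moments, so $\ip{\bar x\rho}{e^{-sH}\bar x^2\psi}=0$ for all $s$. Taking residues gives $c_j\ip{\rho_j}{\bar x^2\psi}=0$ for all $j\ge1$. Every projection $E_j$ therefore annihilates $v=(\bar x^2-\pi(\bar x^2))\psi$. Lemma~\ref{lem:poles} with $u'=v'=0$ and arbitrary $u$ gives $v=0$, which is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
(a) Put $z=x_1+ix_2$. Take $D=I$, $b=0$ and $U_\pm=|x|^{m+1}\pm\frac12\operatorname{Re}z^{m+1}$. Rotating $z$ by $2\pi/(m+1)$ preserves each model, and rotating it by $\pi/(m+1)$ exchanges them. Consider a product of at most $m$ values of $z,\bar z,x_3,\dots,x_d$ at arbitrary times. By the first rotation, its mean is zero unless $z$ and $\bar z$ occur equally often. In that case the second rotation leaves the product unchanged. The moments of order at most $m$ thus agree, and Proposition~\ref{prop:tv} applies with $k=m+1$.

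(b) In the gradient family $f=\nabla\log\pi$, and $\log\pi$ is a polynomial of degree $m+1$. If two models have the same moments up to that order, then $\int(\log\pi-\log\pi')(\pi-\pi')=0$. Hence $\pi=\pi'$ and $\theta=\theta'$. By compactness, finitely many such moments with gaps in $(0,1)$ separate $\theta$ from $\{\vartheta\in\Theta:|\vartheta-\theta|\ge\epsilon\}$ by a positive margin. For small $T_w$ their window versions do so as well. The variance bound in the proof of Theorem~\ref{thm:upper} holds with exponent $m+1$, and Chebyshev's inequality completes the proof.
\end{proof}

\end{document}
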